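# Exactly compressible Gaussian updates need seams in two or more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Filters for large spatial fields must keep a covariance matrix in compressed form while they assimilate data. The multi-resolution filter does so without error in its update step, but it cuts the domain into subregions whose boundaries can show in the results. We ask whether a covariance function without such seams can have exactly compressible posteriors. In two or more dimensions, it cannot. Consider a continuous, locally strictly positive definite covariance function on a connected open domain, and any $n$-point grid on which it is nonsingular. We prove that the posterior covariance matrices produced by noisy point observations, placed anywhere in the domain, contain an open set. Hence, no sparse, hierarchical, or other piecewise smooth format represents them all with fewer than $n(n+1)/2$ numbers. In one dimension, there are exceptions. We prove that an analytic, strictly positive definite covariance function on an interval is compressible on some grid if and only if it satisfies a Christoffel–Darboux identity, as the sinc and hyperbolic-secant covariances do.

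## 1 Introduction

Environmental fields are routinely mapped on grids that are too large for a dense covariance matrix. A filter for such a field has to work with a compressed matrix, and the compression has to survive the assimilation of new data, whose locations and accuracies change from one time point to the next.

Low-rank covariances survive assimilation, but they describe fine-scale variation poorly (Stein, 2014). The multi-resolution filter (MRF) of Jurek and Katzfuss (2021), which builds on Katzfuss (2017), instead uses a full-rank matrix with a block-sparse square root. Its update step is exact and preserves the sparsity. The construction rests on a recursive partition of the domain, which can leave artifacts along the subregion boundaries (Jurek and Katzfuss, 2022, Sect. 3.4). Nag and Katzfuss (2026) recently removed the partition, at the price of an approximate update.

Here, we ask whether this price has to be paid. Is there a nondegenerate covariance function without seams whose posteriors can all be stored exactly in compressed form? Jurek and Katzfuss (2021) suspected that their decomposition is unique in preserving sparsity. Our question concerns the covariance function rather than the storage format, and so we allow formats that have nothing to do with sparsity.

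The answer depends on the dimension $d$ of the domain. For $d\ge2$, if observations can fall anywhere in the domain, a covariance function without seams does not allow even one number to be saved. No stationarity or differentiability is needed. It follows that square roots with $N$ nonzeros per row are possible only if the seams divide the grid into pieces of fewer than $2N$ points.

For $d=1$, some analytic, strictly positive definite covariance functions can be updated exactly using three numbers per grid point. The mechanism is known from integrable operators (Its et al., 1990). We prove that it accounts for every compressible covariance function in this class.

Section 2 describes the update step and reviews the MRF. Section 3 treats two or more dimensions, and Section 4 treats one dimension. Section 5 relates the results to earlier work, and Section 6 concludes. All proofs are in Appendix A.

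## 2 Gaussian updates and compression

### 2.1 The update step

Let the forecast distribution be a Gaussian process with covariance function $C$ on a connected open set $\mathcal D\subset\mathbb R^d$. For sets of locations $A$ and $B$, write $C(A,B)$ for the corresponding, possibly infinite, matrix of covariances.

A *design* $\lambda$ consists of a finite set $Z\subset\mathcal D$ and a precision $\lambda(z)\ge0$ for each $z\in Z$. The field is observed at each $z$ with independent Gaussian noise of variance $1/\lambda(z)$. With $\Lambda=\operatorname{diag}(\lambda)$, the posterior covariance function is
$$
C_\lambda(x,y)=C(x,y)-C(x,Z)\,\Lambda\,\big(I+C(Z,Z)\Lambda\big)^{-1}C(Z,y). \tag{1}
$$
Successive updates add their precisions, $(C_\lambda)_\mu=C_{\lambda+\mu}$.

For a grid $\mathcal G=\{g_1,\dots,g_n\}\subset\mathcal D$, the matrix to be stored is $\Sigma_\lambda=C_\lambda(\mathcal G,\mathcal G)$. Observations need not lie on the grid, except in Proposition 3.

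### 2.2 Compressed formats

The MRF represents the covariance matrix as $BB'$. Each column of $B$ is a basis function supported on one subregion of a recursive partition, and each row has at most $N$ nonzeros. The posterior has a square root with the same pattern (Jurek and Katzfuss, 2021, Prop. 3). Observations between grid points merely add rows to $B$. Thus, $nN$ numbers suffice for every design. We use a much weaker notion of compression.

**Definition 1.** *A* format with $q$ numbers *is a countable collection of locally Lipschitz maps from subsets of $\mathbb R^q$ to the symmetric $n\times n$ matrices. We call $C$* compressible on $\mathcal G$ *if, for some format with $q<n(n+1)/2$ numbers, every $\Sigma_\lambda$ lies in the image of one of its maps.*

The maps may depend arbitrarily on $C$ and $\mathcal G$, and the choice among them may depend on the design. The definition therefore covers sparse covariance or precision factors with adaptive patterns, hierarchical matrices with adaptive trees, and products of such matrices. The Lipschitz condition excludes devices such as interleaving the digits of several numbers.

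## 3 Two or more dimensions

### 3.1 Seams

**Definition 2.** *A point of $\mathcal D$ is a* seam point *of $C$ if it has no neighborhood on which $C$ is both continuous and strictly positive definite. We call $C$* seamless *if it has no seam points.*

The seam points form a closed subset of $\mathcal D$. The Matérn, Gaussian, and Wendland covariance functions are seamless. For a finite-rank covariance function, every point is a seam point. If a multi-resolution approximation of a seamless covariance is exact within each finest subregion, its seam points lie on the subregion boundaries.

### 3.2 Seamless covariance functions are incompressible

The following is our main result.

**Proposition 1.** *Let $d\ge2$, let $C$ be seamless, and let $C(\mathcal G,\mathcal G)$ be nonsingular. Then there is a finite set $Z\subset\mathcal D$ such that the Jacobian of $\lambda\mapsto\Sigma_\lambda$ has rank $n(n+1)/2$ for almost all $\lambda\in(0,\infty)^Z$. In particular, the matrices $\Sigma_\lambda$ contain an open set, and any format with fewer than $n(n+1)/2$ numbers fails for almost all of these designs.*

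The proof assumes that all posteriors satisfy a polynomial equation. This forces one posterior covariance function to be, locally, a rational function of the covariances with the grid. The complex poles of this rational function line up along the level sets of a single real function. For $d\ge2$, some level set is infinite, and this leads to a contradiction with strict positive definiteness.

### 3.3 A partition is necessary

For general covariance functions, Proposition 1 can be applied between the seams.

**Proposition 2.** *Let $d\ge2$, and let $C$ be any covariance function with $C(\mathcal G,\mathcal G)$ nonsingular. Suppose that every $\Sigma_\lambda$ equals $BB'$ for some $B$ with at most $N$ nonzeros per row. The pattern and the number of columns may depend on $\lambda$. Then each connected component of the set of non-seam points contains fewer than $2N$ grid points.*

Hence, the use of small subregions in the MRF reflects a constraint on every exact sparse square-root update. The bound is sharp up to the factor two, as shown by a field that is independent across subregions containing $N$ grid points each.

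If all observations lie on the grid, the $n$ precisions determine the posterior, so there is no analogue of Proposition 1 for arbitrary formats. Sparse square roots are still ruled out as the grid is refined.

**Proposition 3.** *Let $d\ge2$ and let $C$ be seamless. Let $\mathcal G_1,\mathcal G_2,\dots$ be grids with $\operatorname{dist}(x,\mathcal G_k)\to0$ for every $x\in\mathcal D$, and fix $N$. For all large $k$ and almost all precisions on $\mathcal G_k$, the posterior covariance matrix on $\mathcal G_k$ has no square root with at most $N$ nonzeros per row.*

## 4 One dimension

Let $\mathcal D$ now be an interval. The exponential covariance is seamless, and it is compressible for $n\ge3$, because its posteriors are Markov and $\Sigma_\lambda^{-1}$ is tridiagonal. This covariance has a kink on the diagonal, but there are also analytic examples.

### 4.1 An exact update without a partition

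**Definition 3.** *A continuous $C$ has* Christoffel–Darboux (CD) form *if there is a nonconstant quotient $\varphi$ of two real-analytic functions on $\mathcal D$ such that $(\varphi(x)-\varphi(y))C(x,y)$ has finite rank $r$ away from the poles of $\varphi$.*

This kernel is skew-symmetric, and so it can be written as
$$
(\varphi(x)-\varphi(y))\,C(x,y)=f(x)'Jf(y), \tag{2}
$$
where $f(x)\in\mathbb R^r$ and $J$ is nonsingular and skew-symmetric. Two strictly positive definite examples with $r=2$ are the sinc covariance (e.g., Tobar, 2019) and the hyperbolic secant:
$$
\frac{\sin(x-y)}{x-y}=\frac{\sin x\cos y-\cos x\sin y}{x-y},\qquad
\frac1{\cosh(x-y)}=\frac{2(e^{3x}e^{y}-e^{x}e^{3y})}{e^{4x}-e^{4y}}.
$$

The next statement is the known closure property of such kernels (Its et al., 1990; Kailath and Sayed, 1995), written as a Gaussian update.

**Proposition 4.** *Let $C$ have CD form.*

1. *After one observation with precision $\lambda$ at a point $z$ that is not a pole of $\varphi$, identity (2) holds with $f(x)$ replaced by $f(x)-\gamma C(x,z)f(z)$, where $\gamma=\lambda/(1+\lambda C(z,z))$.*
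2. *If $\varphi$ is finite and injective on $\mathcal G$, then all $\Sigma_\lambda$ are represented by a format with $n(r+1)$ numbers.*

It suffices to store $f$ and the variance at each grid point. An observation on the grid is then assimilated in $\mathcal O(nr)$ time.

### 4.2 There are no other analytic examples

**Proposition 5.** *Let $C$ be real-analytic on $\mathcal D\times\mathcal D$ and strictly positive definite, where $\mathcal D$ is an interval. The following are equivalent:*

1. *$C$ is compressible on some grid.*
2. *$C$ has CD form.*
3. *There is an $N$ such that, for every $n$ and almost every grid of size $n$, all $\Sigma_\lambda$ are represented by a format with $nN$ numbers.*

*The covariance functions $e^{-(x-y)^2}$ and $1/(1+(x-y)^2)$ do not satisfy these conditions.*

Thus, in this class, saving one number on one grid implies linear storage on almost all grids. Despite their similar shapes, the hyperbolic secant needs only $3n$ numbers, while the Gaussian covariance needs $n(n+1)/2$.

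## 5 Connections to existing results

### 5.1 Sparse and low-rank factors

Khare and Rajaratnam (2012) characterize the graphs for which a Cholesky factor and its inverse both inherit the zeros of a matrix. Their theorem underlies the MRF, and Jurek and Katzfuss (2022) express the resulting sparsity through conditional independence. Young (2026) uses the full rank of Gaussian-process posteriors to rule out exact representation by neural processes with few latent variables. These results concern particular formats, whereas Proposition 1 covers all formats in Definition 1.

Our results do not limit approximate compression, which can be very accurate (e.g., Schäfer et al., 2021).

### 5.2 Integrable kernels

Kernels of the form (2) are also called integrable. De Branges (1968) and Bufetov and Romanov (2019) derive this form, with $\varphi(x)=x$ and $r=2$, from division properties of the reproducing-kernel Hilbert space. Proposition 5 assumes no such structure, and the function $\varphi$ has to be constructed.

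### 5.3 Finite-dimensional filters and inverse problems

Nonlinear filtering has both exceptional finite-dimensional filters (Beneš, 1981) and nonexistence theorems (Hazewinkel et al., 1983). There, the difficulty is the non-Gaussian shape of the posterior, while here it is the spatial dependence.

The Jacobian in Proposition 1 has entries $-C_\lambda(g_i,z)C_\lambda(z,g_j)$, so the proposition asserts that these products are linearly independent functions of $z$. Products of Green's functions play a related role in the linearized Calderón problem (e.g., Busch et al., 2026). In our setting, there is no differential equation to work with.

## 6 Conclusions and future work

We showed that, in two or more dimensions, exact compression under arbitrary point observations requires a covariance function that is somewhere discontinuous or locally degenerate. A filter based on a seamless covariance function must therefore approximate its posteriors in order to compress them. In one dimension, we determined all analytic, strictly positive definite exceptions.

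Our proofs give no bound on the size of $Z$ in Proposition 1 and no rate in Proposition 3. It would also be interesting to classify the compressible covariance functions on an interval without analyticity, a class that contains both Markov and CD kernels.

## A Proofs

Varieties are complex, and primes denote transposition without conjugation. We use the following standard facts (Mumford, 1976; Shafarevich, 2013).

- Projections of constructible sets are constructible.
- A Zariski-dense constructible subset of an irreducible variety contains a nonempty Zariski-open set, and is therefore dense in the usual topology.
- A rational function on a smooth variety is regular away from its polar divisor.
- A regular function on a product of affine varieties is a finite sum $\sum_k a_k(u)b_k(v)$, and so has finite rank.

### A.1 Identities implied by compression

**Lemma 1.** *Either the conclusion of Proposition 1 holds, or there is a real polynomial $\Phi$ that vanishes at every $\Sigma_\lambda$ and has nonzero gradient at some $\Sigma_\lambda$. If $C$ is compressible on $\mathcal G$, the second case applies.*

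*Proof.* For fixed $Z$, the map $\lambda\mapsto\Sigma_\lambda$ is rational. If its Jacobian has rank $n(n+1)/2$ somewhere, it has this rank almost everywhere. The image then contains an open set, and preimages of null sets are null. Formats with fewer than $n(n+1)/2$ numbers represent only null sets, so we are in the first case and $C$ is not compressible.

Otherwise, for every $Z$, the Zariski closure $W_Z$ of the image is a proper irreducible variety. Choose $Z$ to maximize its dimension. For any $Z^*$, we have $W_Z\subset W_{Z\cup Z^*}$, and so the two are equal. Hence, $W_Z$ contains every $\Sigma_\lambda$, and some nonzero real polynomial vanishes at all of them. Take $\Phi$ of minimal degree. Its nonzero partial derivatives have smaller degree, so they cannot vanish at every $\Sigma_\lambda$. ∎

For the rest of Sections A.1 and A.2, fix a continuous covariance function $\kappa$ such that $\Phi(\kappa_\lambda(\mathcal G,\mathcal G))=0$ for all designs and $\nabla\Phi\ne0$ at $\Sigma=\kappa(\mathcal G,\mathcal G)$. Let $\Psi_k$ be the $k$th derivative at zero of $\Delta\mapsto\Phi(\Sigma-\Delta)$, viewed as a symmetric multilinear form. Define
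$$
u(x)=\kappa(\mathcal G,x),\qquad M(u,v)=\Psi_1(uv'+vu'),\qquad L(u,v)=\Psi_2(uu',vv').
$$
Then $M$ is a nonzero symmetric bilinear form on $\mathbb C^n$.

A *configuration* consists of a complex matrix $U=(u_1,\dots,u_p)$ with $n$ rows and a complex symmetric $p\times p$ matrix $K$. It is *admissible* if
$$
\Phi\big(\Sigma-U\Lambda(I+K\Lambda)^{-1}U'\big)=0\quad\text{identically in the diagonal matrix }\Lambda. \tag{3}
$$
Equivalently, $\Phi(\Sigma-UH^{-1}U')=0$ for every invertible $H$ that agrees with $K$ off the diagonal. In particular, the diagonal of $K$ is irrelevant.

By (1), distinct locations $x_i$ give an admissible configuration with $u_i=u(x_i)$ and $K_{ij}=\kappa(x_i,x_j)$. Deleting indices preserves admissibility. The admissible configurations form a Zariski-closed set, because the Taylor coefficients of (3) are polynomials in $(U,K)$.

Set the diagonal of $K$ to zero and expand the inverse in (3) as a sum over walks (cf. Malioutov et al., 2006). The coefficient of $\lambda_1\cdots\lambda_p$ gives
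$$
\sum_{\{\pi_1,\dots,\pi_k\}}\Psi_k(\Delta_{\pi_1},\dots,\Delta_{\pi_k})=0. \tag{4}
$$
The sum runs over all ways to cover $\{1,\dots,p\}$ by vertex-disjoint undirected paths. A single vertex $i$ has $\Delta_\pi=u_iu_i'$, and a longer path with ends $i,j$ has
$$
\Delta_\pi=(u_iu_j'+u_ju_i')\prod_{\text{edges }ab\text{ of }\pi}(-K_{ab}).
$$
For one and two indices, (4) reads
$$
M(u_i,u_i)=0,\qquad K_{ij}M(u_i,u_j)=L(u_i,u_j)\quad(i\ne j). \tag{5}
$$

**Lemma 2.** *Consider a sequence of admissible configurations on a fixed index set.*

1. *Suppose that all vectors converge, and that $i$ and $j$ are joined by a chain of pairs $ab$ with $|K_{ab}|\to\infty$. Then $M(u_i,u_j)\to0$.*
2. *Let $a,b,c,v$ be distinct indices. Suppose that the configuration on $a,b,c$ is constant, that $u_v$ and $K_{vc}$ are bounded, and that $|K_{va}|,|K_{vb}|\to\infty$. Then*
$$
K_{ac}M(u_b,u_c)+K_{bc}M(u_a,u_c)=\Psi_2(u_au_b'+u_bu_a',\,u_cu_c'). \tag{6}
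$$

*Proof.* For Part 1, the case $i=j$ is (5). Otherwise, pass to a subsequence along which each $|K_{ab}|$ is bounded or tends to infinity. Take a shortest chain of diverging pairs from $i$ to $j$, and delete all other indices. Only consecutive pairs now diverge. Divide (4) by the product of the diverging entries. No term contains an entry twice, and the only term containing all of them is the one for the chain itself. All other terms tend to zero, and hence so does $M(u_i,u_j)$.

For Part 2, divide (4) on the four indices by $K_{va}K_{vb}$. Three covers survive in the limit: the path $avb$ together with the single vertex $c$, the path $cavb$, and the path $avbc$. Their terms give (6). ∎

### A.2 Location of the poles

Call a nonempty open set $A\subset\mathcal D$ *stable* if $u(B)$ has the same Zariski closure $X$ for all nonempty open $B\subset A$. Every nonempty open set contains a stable ball, because descending chains of varieties terminate.

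The closure $X$ is defined by real polynomials. It is also irreducible: if $X$ were the union of two proper closed subsets, the points of $A$ mapped outside the first would form a nonempty open set mapped into the second.

Let $A_1,A_2$ be stable, with associated varieties $X_1,X_2$, and assume that $M$ does not vanish identically on $X_1\times X_2$. Then $R=L/M$ is a rational function on $X_1\times X_2$. By (5), $\kappa(x,y)=R(u(x),u(y))$ wherever $M(u(x),u(y))\ne0$.

**Lemma 3.** *Fix a finite, possibly empty, set of locations, and a product $P$ of copies of $X_1$ and $X_2$. For all tuples $(v_1,\dots,v_p)$ in a nonempty Zariski-open subset of $P$, the configuration of the fixed locations extends to an admissible configuration with additional vectors $v_1,\dots,v_p$.*

*Proof.* The tuples with this property form a projection of a closed set, so they form a constructible set. This set contains all tuples $(u(y_1),\dots,u(y_p))$ coming from distinct new locations in the respective $A_i$. By stability, these tuples are Zariski dense in $P$. ∎

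Call $(u,v)$ a *pole* if $1/R$ is regular and zero there. Then $|L/M|\to\infty$ along any sequence in $X_1\times X_2$ that tends to $(u,v)$ and has $M\ne0$.

**Lemma 4.** *There are real polynomials $h_i$ such that the sets $X_i^\circ=X_i\cap\{h_i\ne0\}$ are nonempty and smooth, and one of the following holds.*

1. *$R$ is regular on $X_1^\circ\times X_2^\circ$.*
2. *The polar divisor of $R$ on $X_1^\circ\times X_2^\circ$ is nonempty, and each of its components projects densely to both factors. It lies in $\{\varphi_1(u)=\varphi_2(v)\}$, where the $\varphi_i$ are nonconstant regular functions on $X_i^\circ$ with real coefficients.*

*If $X_1=X_2$, we can take $h_1=h_2$ and $\varphi_1=\varphi_2$.*

*Proof.* Choose the $h_i$ to remove the singular points and the polar components that do not project densely to both factors. Multiplying each $h_i$ by its conjugate makes it real. If no polar component remains, we are in the first case. Assume that one remains.

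Let $F\subset\mathbb R$ be a finitely generated field over which $X_1,X_2,L,M$ are defined. Call a point of $X_i$ *generic* if it lies in no proper closed subset defined over $F$. We use two standard facts about field automorphisms: $\operatorname{Aut}(\mathbb C/F)$ acts transitively on the generic points of $X_i$, and the fixed field of $\operatorname{Aut}(\mathbb C/F(u))$ is $F(u)$.

Form a graph whose vertices are the points of $\mathbb C^n$ that are generic in $X_1$ or $X_2$, and whose edges are the poles with generic coordinates. This graph is invariant under $\operatorname{Aut}(\mathbb C/F)$. In each remaining polar component, the points that are not edges lie in countably many proper closed subsets. Hence, edges are Zariski dense in each such component. By transitivity, every vertex lies on an edge.

Let $V(u)$ be the linear span of the connected component of $u$ in this graph. We claim that $M$ vanishes on $V(u)\times V(u)$. Given a path in the graph, Lemma 3 lets us approximate its vertices by the vectors of admissible configurations with $M\ne0$ on consecutive pairs. By (5), the corresponding entries of $K$ diverge. Lemma 2 then shows that $M$ vanishes on the two ends of the path, which proves the claim.

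We have $\sigma V(u)=V(\sigma u)$ for $\sigma\in\operatorname{Aut}(\mathbb C/F)$. Therefore, the entries of the reduced row echelon basis of $V(u)$ lie in $F(u)$. By transitivity, they are given by fixed rational functions over $F$ on $X_1$, and likewise on $X_2$. Corresponding entries agree across each edge.

If all these functions on $X_1$ were constant, a single space $V$ would contain all vertices. Then $M$ would vanish on $X_1\times X_2$, contrary to assumption. Let $\varphi_1$ be a nonconstant entry, and let $\varphi_2$ be the corresponding entry on $X_2$. It is also nonconstant, because every vertex lies on an edge.

Shrink the $X_i^\circ$ to make both functions regular. The equality $\varphi_1(u)=\varphi_2(v)$ holds on all edges, and hence on the polar divisor. If $X_1=X_2$, the construction gives $\varphi_1=\varphi_2$, and we use $h_1h_2$ for both factors. ∎

### A.3 Proofs for Section 3

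The following lemma combines a topological argument with the augmenting-path method for ranks of mixed matrices (e.g., Murota, 2000).

**Lemma 5.** *Let $d\ge2$ and let $\kappa$ be any seamless covariance function. Let $A,B\subset\mathcal D$ be disjoint, with $\kappa(A,A)$ of infinite rank and $B$ nonempty and open. For every $k$, there are a finite set $Z$ and a $k\times k$ minor of $\kappa_\lambda(A,B)$ that is nonzero for almost all precisions $\lambda$ on $Z$.*

*Proof.* Minors are rational in $\lambda$, so it suffices to show that the rank is unbounded over designs. Suppose that its maximum is $m<\infty$. Replace $\kappa$ by a posterior attaining it. Noisy observations do not change the ranks of principal submatrices, so the assumptions still hold.

Choose $A_0\subset A$ and $B_0\subset B$ of size $m$ with $\kappa(A_0,B_0)$ nonsingular, and put
$$
E(x,y)=\kappa(x,y)-\kappa(x,B_0)\kappa(A_0,B_0)^{-1}\kappa(A_0,y).
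$$
Then $E(A,B)=0$. Let $O$ be the set of endpoints $x_l$ of chains $x_0,\dots,x_l$ with $l\ge1$, $x_0\in A$, and all $E(x_j,x_{j+1})\ne0$. This set is open. It is nonempty, because $E(A,A)=0$ would give $\kappa(A,A)$ finite rank.

We have $E(x,y)=0$ for $x\in O$ and $y\notin O$. By continuity, $E$ vanishes on $\partial O\times\partial O$, where the boundary is taken in $\mathcal D$. Thus, $\kappa(\partial O,\partial O)$ has rank at most $m$. Since $\kappa$ is seamless, $\partial O$ is locally finite. Because $d\ge2$, the set $\mathcal D\setminus\partial O$ is connected, and so it equals $O$. In particular, $O$ meets $B$.

Take a shortest chain from $A$ to $B$. Its points are distinct, its interior points $Z=\{x_1,\dots,x_{l-1}\}$ lie outside $A\cup B$, and $E(x_i,x_j)=0$ for $j>i+1$. Observe $Z$ with positive precisions. Taking Schur complements in two orders gives
$$
\det\kappa_\lambda(A_0\cup\{x_0\},B_0\cup\{x_l\})\,\det\big(\kappa(Z,Z)+\Lambda^{-1}\big)
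=\pm\det\kappa(A_0,B_0)\,\det T.
$$
Here, $T$ has entries $E(x_i,x_j)$ for $0\le i<l$ and $1\le j\le l$, with $1/\lambda(x_i)$ added when $i=j$. It is triangular, with nonzero diagonal entries $E(x_i,x_{i+1})$. The rank has therefore increased beyond $m$, a contradiction. ∎

**Proof of Proposition 1.** Suppose that the conclusion fails, and take $\Phi$ from Lemma 1.

*Step 1: Choice of $\kappa$.* Write $C(x,y)=\langle\xi_x,\xi_y\rangle$ in a Hilbert space. Seamlessness implies that $x\mapsto\xi_x$ is continuous. The functions $\lambda\ge0$ on $\mathcal D$ with $\sum_z\lambda(z)C(z,z)<\infty$ form a complete metric space under the corresponding weighted $\ell^1$ distance, and finite designs are dense in it. Formula (1) extends continuously to this space as
$$
C_\lambda(x,y)=\Big\langle\xi_x,\Big(I+\sum_z\lambda(z)\,\xi_z\otimes\xi_z\Big)^{-1}\xi_y\Big\rangle.
$$
The operator is bounded, positive, and boundedly invertible. Hence, each $C_\lambda$ is seamless and nonsingular on $\mathcal G$. By continuity, $\Phi$ vanishes at $C_\lambda(\mathcal G,\mathcal G)$ and at all its further updates.

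For two disjoint balls in $\mathcal D$ with rational centers and radii, and for any $k$, consider the set of $\lambda$ for which $C_\lambda$ has rank at least $k$ between the balls. This set is open, and it is dense by Lemma 5. The set on which $\nabla\Phi\ne0$ is open and nonempty. By Baire's theorem, we can choose $\kappa=C_\lambda$ that satisfies the assumptions of Section A.1 and has infinite rank between any two nonempty open sets.

*Step 2: Infinitely many locations share a pole.* The vectors $u(g_i)$ span $\mathbb R^n$, and so $M(u(x),u(y))\ne0$ for some $x,y$, which are distinct by (5). Choose disjoint stable balls $A_1,A_2$ such that $\kappa$ is strictly positive definite on $A_1$ and
$$
M(u(x),u(y))\ne0\qquad\text{for all }x\in A_1,\ y\in A_2. \tag{7}
$$
Apply Lemma 4, and replace the balls by smaller ones so that $u(A_i)\subset X_i^\circ$. Because $\kappa(A_1,A_2)$ has infinite rank, the second case of the lemma holds. The poles project onto a dense constructible subset of $X_1$. After shrinking $A_1$ again, each $x\in A_1$ therefore has a $v\in X_2^\circ$ such that $(u(x),v)$ is a pole.

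The function $\varphi_1\circ u$ is real and continuous on the ball $A_1$. Either it is constant, or one of its level sets disconnects the ball. Since $d\ge2$, some level set $\{\varphi_1\circ u=c\}$ is infinite.

For $x$ in this level set, consider the rational function
$$
\rho_x=L(u(x),\cdot)/M(u(x),\cdot)
$$
on $X_2^\circ$, which is well defined by (7). It is unbounded near some point, but regular outside $\{\varphi_2=c\}$. It thus has a pole along one of the finitely many components of this hypersurface. Consequently, there are an infinite set $A\subset A_1$ and one component $\Gamma$ along which every $\rho_x$, $x\in A$, has a pole.

*Step 3: A rank bound.* By Lemma 5, there are sets $A^*\subset A$ and $B^*\subset A_2$ of size $n+1$, and a finite set $Z$, such that
$$
\det\kappa_\mu(A^*,B^*)\ne0\qquad\text{for almost all precisions }\mu\text{ on }Z. \tag{8}
$$
Let $Y=A^*\cup B^*\cup Z$. Choose a point of $\Gamma$ at which all $1/\rho_x$, $x\in A^*$, are regular and zero. By Lemma 3, there is a sequence of admissible configurations consisting of the locations $Y$ and one extra index $v$, such that $u_v$ tends to this point and $M(u(x),u_v)\ne0$ for $x\in A^*$. By (5), $|K_{xv}|\to\infty$ for $x\in A^*$.

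Along a subsequence, $Y$ splits into a set $Y_\infty$ on which $|K_{xv}|\to\infty$ and a set $Y_b$ on which $K_{xv}$ is bounded. We have $A^*\subset Y_\infty$. Part 1 of Lemma 2 and (7) give $B^*\subset Y_b$.

Split $\mu=\mu_b+\mu_\infty$ accordingly. Apply the update (1) with precisions $\mu_b$ to the bordered matrix
$$
\begin{pmatrix}\Sigma&U\\U'&K\end{pmatrix}
$$
of each configuration, taking $K_{xx}=\kappa(x,x)$ for $x\in Y$. Mark updated quantities with a tilde, including the derivatives of $\Phi$, now taken at $\tilde\Sigma$. Because precisions add under successive updates, the new configurations are admissible relative to $\tilde\Sigma$. On $Y$, they equal the configuration of $\tilde\kappa=\kappa_{\mu_b}$. The update changes $u_v$ and each $K_{xv}$ by a fixed linear combination of the bounded entries $K_{zv}$, $z\in Y_b$. Hence, the same entries diverge as before.

Fix $x_0\in A^*$. For small $\mu$, (7) and continuity give $\tilde M(\tilde u_{x_0},\tilde u_y)\ne0$ for all $y\in B^*$. For $x\in Y_\infty\setminus\{x_0\}$ and $y\in B^*$, identity (6) yields
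$$
\tilde\kappa(x,y)=\frac{\tilde\Psi_2(\tilde u_x\tilde u_{x_0}'+\tilde u_{x_0}\tilde u_x',\,\tilde u_y\tilde u_y')-\tilde\kappa(x_0,y)\,\tilde M(\tilde u_x,\tilde u_y)}{\tilde M(\tilde u_{x_0},\tilde u_y)}.
$$
By (5), this also holds for $x=x_0$. The right side is linear in $\tilde u_x\in\mathbb R^n$, and so $\tilde\kappa(Y_\infty,B^*)$ has rank at most $n$.

The remaining observations lie in $Y_\infty$. By (1), assimilating them multiplies $\tilde\kappa(Y_\infty,B^*)$ on the left by a matrix. Thus, $\kappa_\mu(A^*,B^*)$ has rank at most $n$ for all small $\mu$, which contradicts (8). ∎

**Proof of Proposition 2.** A component is a connected open set on which $C$ is seamless. Suppose that it contains $m\ge1$ grid points. The corresponding rows of $B$ have at most $mN$ nonzeros, and only finitely many patterns are possible once zero columns are deleted. This gives a format with $mN$ numbers. Proposition 1, applied to the component, implies $mN\ge m(m+1)/2$, and so $m\le2N-1$. ∎

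**Proof of Proposition 3.** Apply Proposition 1 to $n=2N$ points on which $C$ is nonsingular. At fixed precisions, the Jacobian is continuous in these points and in $Z$. For large $k$, it therefore keeps full rank when all points are moved to their nearest points in $\mathcal G_k$. The map from all precisions on $\mathcal G_k$ to the resulting $n\times n$ posterior submatrix then has a full-rank Jacobian almost everywhere. Since $nN<n(n+1)/2$, the submatrices that have a square root with at most $N$ nonzeros per row form a null set, and its preimage is null. ∎

### A.4 Proofs for Section 4

**Proof of Proposition 4.** Substitute the new $f$ into the right side of (2). Using $f(z)'Jf(z)=0$, we obtain
$$
(\varphi(x)-\varphi(y))\big(C(x,y)-\gamma C(x,z)C(z,y)\big),
$$
which proves Part 1.

Hence, the skew-symmetric matrix with entries $(\varphi(g_i)-\varphi(g_j))\Sigma_\lambda[i,j]$ has rank at most $r$ for designs that avoid the poles. By continuity in the locations, this holds for all designs. The matrix can thus be written as $WJW'$ with $W\in\mathbb R^{n\times r}$. Together with the diagonal of $\Sigma_\lambda$, the matrix $W$ determines $\Sigma_\lambda$ through a polynomial map. ∎

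The last lemma merges two indices whose entry in $K$ diverges.

**Lemma 6.** *Consider a sequence of admissible configurations on indices $0,\dots,p$, with $|K_{01}|\to\infty$ and with $u_0$ and $K_{0j}$, $j\ge2$, bounded. Let $c_0,c_1$ be nonzero scalars, varying along the sequence, with a constant ratio. Replace indices $0,1$ by one index $*$ with*
$$
u_*=c_0u_0+c_1u_1,\qquad K_{*j}=c_0K_{0j}+c_1K_{1j}.
$$
*If the resulting vectors and off-diagonal entries converge, then the limit is admissible.*

*Proof.* Let $H^*$ be invertible and agree with the limit off the diagonal. Complete $K$ to a matrix $H$ by using the diagonal of $H^*$ for $j\ge2$ and setting
$$
H_{00}=-K_{01}c_1/c_0,\qquad H_{11}=-K_{01}c_0/c_1+H^*_{**}/c_1^2.
$$
Replace the basis vector $e_1$ by $c_0e_0+c_1e_1$ in both $U$ and $H$, which leaves $UH^{-1}U'$ unchanged. In the new basis, the $(*,*)$ entry is $H^*_{**}$, the $(0,*)$ entry is zero, the $(0,j)$ entries are bounded, and the $(0,0)$ entry diverges. The inverse thus eventually exists and tends to $0\oplus(H^*)^{-1}$. Passing to the limit in $\Phi(\Sigma-UH^{-1}U')=0$ proves the claim. ∎

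**Proof of Proposition 5.** Condition 2 implies Condition 3 by Proposition 4, because $\varphi$ is finite and injective on almost every grid. Condition 3 implies Condition 1 by taking $n\ge2N$. Now assume Condition 1.

*Step 1: Reduction to the order of a pole.* By Lemma 1, some posterior $\kappa=C_\lambda$ satisfies the assumptions of Section A.1. Because $u$ is analytic, $\mathcal D$ itself is stable. Its variety $X$ spans $\mathbb C^n$, so $M$ does not vanish identically on $X\times X$.

Apply Lemma 4 with $X_1=X_2=X$. The first case would give $\kappa$ finite rank, so the second case holds, with a single function $\varphi$. Shrink $X^\circ$ so that $d\varphi$ vanishes nowhere on it. Let $e\ge1$ be minimal such that
$$
G(u,v)=(\varphi(u)-\varphi(v))^eR(u,v)
$$
is regular on $X^\circ\times X^\circ$. If $e=1$, then $\kappa$ has CD form with the function $\varphi\circ u$. So does $C$, because $C-\kappa$ has finite rank. It remains to exclude $e\ge2$.

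*Step 2: Two curves.* Suppose that $e\ge2$. By minimality, $G(a,b)\ne0$ at some point with $\varphi(a)=\varphi(b)$. Subtracting a constant from $\varphi$, assume that this common value is zero. Choose holomorphic curves $\alpha,\beta$ from a small disc into $X^\circ$ with
$$
\alpha(0)=a,\qquad\beta(0)=b,\qquad\varphi(\alpha(s))=\varphi(\beta(s))=s.
$$

We can arrange that $\alpha$ spans $\mathbb C^n$. To see this, take polydisc coordinates $(\varphi,w)$ centered at $a$. The chart is Zariski dense in $X$, so it contains $n$ linearly independent points, with coordinates $(s_i,w_i)$ and distinct $s_i\ne0$. Let $w(s)$ be an interpolating polynomial with $w(0)=0$. The determinant of the points with coordinates $(s_i,\varepsilon w_i)$ is holomorphic for $|\varepsilon|\le1$ and nonzero at $\varepsilon=1$. It is therefore nonzero for some small $\varepsilon$, and we let $\alpha(s)$ have coordinates $(s,\varepsilon w(s))$.

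The function $h(s,t)=R(\alpha(s),\beta(t))$ has a pole of order $e$ along $s=t$. By Lemma 3, (5), and closedness, any points on the two curves with distinct parameters form an admissible configuration with $K=R$.

*Step 3: Sums and derivatives.* Suppose that we have a list of holomorphic curves, with kernels between them whose only singularities are poles along $s=t$. Suppose also that all configurations of points on these curves with distinct parameters are admissible. This property persists when we add either of the following curves, with kernels defined by linearity and differentiation.

- The curve $v_0+gv_1$, if the kernel between $v_0$ and $v_1$ has a pole and $g\not\equiv0$ is holomorphic.
- The derivative $\dot v$, if the kernel of $v$ with itself has a pole.

We prove this by induction on the number of points on the new curve. In the first case, replace one such point by $v_0(s+\varepsilon)$ and $v_1(s)$, and let $\varepsilon\to0$ in Lemma 6 with weights $1$ and $g(s)$. In the second case, use $v(s+\varepsilon)$ and $v(s)$ with weights $1/\varepsilon$ and $-1/\varepsilon$. The lemma applies for all $s$ outside a discrete set, and closedness covers the remaining $s$.

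*Step 4: Contradiction.* Add the curve $v=\alpha+cg\beta$, where $c\ne0$. Its kernel $K(s,t)$ with itself is quadratic in $c$, with linear coefficient
$$
g(t)h(s,t)+g(s)h(t,s).
$$
If this coefficient were holomorphic both for $g(s)=1$ and for $g(s)=s$, then $(t-s)h(s,t)$ would be holomorphic, contrary to $e\ge2$. Hence, for one of these choices of $g$, the kernel $K$ has a pole for all but at most two values of $c$.

Applying $\partial_s\partial_t$ raises the order of a pole along $s=t$ by two. We can therefore add all derivatives $v^{(k)}$ in turn, and (5) gives
$$
M(v^{(k)}(s),v^{(k)}(s))=0\qquad\text{for all }k\ge0\text{ and all }s.
$$
If the symmetric function $M(v(s),v(t))$ were not identically zero, it would vanish to some exact even order $2k$ along the diagonal. Applying $\partial_s^k\partial_t^k$ would then contradict the last display. So it is identically zero. Letting $c\to0$ gives $M(\alpha(s),\alpha(t))\equiv0$. Since $\alpha$ spans $\mathbb C^n$, this means $M=0$, a contradiction. The three conditions are thus equivalent.

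*Step 5: The two examples.* Under (2), any $r+1$ of the functions $x\mapsto(\varphi(x)-\varphi(y))C(x,y)$ are linearly dependent. By strict positive definiteness, solving such a relation expresses $\varphi$ as a quotient of two linear combinations of functions $C(\cdot,y_j)$.

For $C=1/(1+(x-y)^2)$, this makes $\varphi$ rational. A finite-dimensional space of rational functions has finitely many poles in total, so $\varphi(y+\mathrm i)=\varphi(y)$ for all but finitely many $y$. A periodic rational function is constant, which is excluded.

For $C=e^{-(x-y)^2}$, we obtain $\varphi=P/Q$ with finite exponential sums $P$ and $Q$. As $y$ varies, the nonzero exponential sums $(P(x)-\varphi(y)Q(x))e^{2xy}$ involve infinitely many exponents in total. They cannot span a finite-dimensional space, which contradicts (2). ∎
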